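# Limits of Intermittent Fault Detection Based on Banks of Weighted Moving Averages with Stationary Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimally weighted moving average (OWMA) $T^2$ control chart applies one weight vector to all process variables. This paper determines how much can be gained from a bank of $r$ weight vectors. The process is stationary and Gaussian, its parameters are known, and its spectral density has condition number at most $\kappa$. The loss of a bank is the ratio of its smallest guaranteed-detectable fault magnitude to that of the best matrix-weighted chart with the same window. In the worst case over the process, dimension, window length and fault direction, the loss of the best bank is of order $1+\sqrt\kappa/\ln 2r$. Moreover, if $\kappa$ is bounded away from one, $r\to\infty$ and $\ln\kappa=o(\ln r)$, this loss equals
$$\coth\Big((1+o(1))\,\tfrac2\pi\arctan(\kappa^{-1/2})\,\ln r\Big).$$
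The lower bounds hold even for banks tuned to the process and the fault. The upper bounds are achieved by equally weighted averages over consecutive batches. In particular, as $\kappa\to\infty$, the number of weight vectors needed to guarantee half of the information in a window is $\exp\big((\frac\pi2\ln(1+\sqrt2)+o(1))\sqrt\kappa\big)$.

**Keywords:** weighted moving average, intermittent faults, detectability, block Toeplitz matrix, lower bound

## 1. Introduction

Intermittent faults (IFs) are often small and short, so their detection relies on combining the few samples observed while they are active. In [1], Zhao et al. combined a weighted moving average (WMA) with Hotelling's statistic and chose the weights to maximize the guaranteed detectability of IFs in a stationary process. The resulting OWMA $T^2$ control chart (OWMA-TCC) gives each sample one scalar weight, shared by all variables.

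At the other extreme, generalized least squares gives each sample a matrix weight and retains all the information in the window. Between the two lie charts that compute $r$ WMAs and combine them. Such reductions are familiar in space-time adaptive processing [2]. It is therefore natural to ask how many weight vectors are needed to close the gap.

For $r=1$, the Kantorovich inequality bounds the loss by $(\kappa+1)/(2\sqrt\kappa)$; see [3] for the related theory of least-squares efficiency. This bound does not use stationarity. For a fixed process with positive continuous spectral density, the sample mean is efficient as the window length tends to infinity [4,5]. That result is not uniform over processes, and the window of an IF detector is limited by the fault duration. In [6,7], low-rank approximations of Toeplitz matrices and of blocks of their transforms were studied. The present question concerns a different object, namely the solution of a block Toeplitz system, arranged as a time-by-variable array.

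The closest analytic work is [8], where the growth of scalar orthogonal polynomials was bounded above and below under a condition-number constraint on the weight. The exponents obtained there do not match, and no rank constraint is involved. We know of no earlier result that determines the loss of a bank uniformly in the dimension and window length.

The contributions are as follows.

1. The worst-case loss of the best bank is found up to absolute constants for every $r$ and $\kappa$.
2. For $\kappa$ bounded away from one and $\ln\kappa=o(\ln r)$, it is shown to follow a hyperbolic cotangent law with an explicit exponent.
3. In both senses, optimizing the weight vectors is shown to give no worst-case advantage over batch averages.

Several ideas are borrowed. The sharp upper bound uses a contraction argument, as does Nazarov's argument in [8]. It combines this with weights of bounded phase, as in Helson and Szegő [9], and with a conjugation in the manner of Combes and Thomas [10]. The first example is modeled on the chain quadratics of convex optimization [11]. The exponent $\frac4\pi\arctan\kappa^{-1/2}$ is already known as the sharp Hölder exponent for planar isotropic elliptic equations [12], although that result is not used.

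Section 2 introduces the bank chart, and Section 3 analyzes its detectability. Section 4 contains the main results and their proofs. Section 5 concludes the paper.

**Notation.** A $W\times p$ array has rows indexed by $0,\dots,W-1$ and is identified with a sequence on $\mathbb Z$ vanishing outside this window. Its columns are called channels. The inner product is Euclidean, and $\|u\|_A^2=\langle Au,u\rangle$. We write $\hat u(z)=\sum_ju_jz^j$ with $z=e^{i\omega}$. An integral without limits is the mean over the unit circle. The shift is $(Uu)_j=u_{j-1}$, and $S$ and $Z$ are its truncated and cyclic versions on the window. $T(q)$ is the Toeplitz matrix of order $W$ with symbol $q$. These operators act on each channel. The unit vectors are $e_j$, and $\mathbf 1$ is the all-ones vector.

## 2. Methodology

### 2.1. Preliminaries

Let $X_k\in\mathbb R^p$ be a stationary Gaussian process with known parameters. Its spectral density $F$ is normalized by
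$$\operatorname{Var}\sum_j u_j^TX_{k-j}=\int\hat u^*F\hat u .\tag{1}$$
Let $\Gamma$ be the covariance matrix of $W$ consecutive samples. For arrays, (1) equals $\|u\|_\Gamma^2$. We use this notation for all finitely supported sequences, so that $\|Uu\|_\Gamma=\|u\|_\Gamma$.

**Assumption 1.** For a given $\kappa>1$ and some $c>0$, $cI\preceq F\preceq c\kappa I$ almost everywhere.

Equivalently, $\Gamma$ has condition number at most $\kappa$ for every window length. Conversely, every real shift-invariant quadratic form between $c\|u\|^2$ and $c\kappa\|u\|^2$ is the form (1) of such a process. Our examples are specified in this way. Put
$$s=s(\kappa)=\frac2\pi\arctan\frac1{\sqrt\kappa},\qquad \gamma=\frac{\kappa-1}{\kappa+1}=\cos\pi s .$$
Note that $1/(2\sqrt\kappa)\le s<1/2$.

### 2.2. The $T^2$ control chart of a bank

A *bank* consists of weight vectors $a^1,\dots,a^r\in\mathbb R^W$. Let $\mathcal A$ be their span. The chart computes
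$$Y_k=\sum_{i=1}^rM_i\sum_{j=0}^{W-1}a^i_jX_{k-j},\qquad \sum_{i=1}^r(\mathbf 1^Ta^i)M_i=I_p ,$$
where the $p\times p$ matrices $M_i$ are the Gauss–Markov choice. It alarms when the $T^2$ statistic of $Y_k$ exceeds $\delta^2$. The null distribution is $\chi^2_p$ for every bank, so all banks share the same control limit. The case $r=1$ is the chart of [1], and $\mathcal A=\mathbb R^W$ allows arbitrary matrix weights.

Let $V$ be the space of arrays whose channels all lie in $\mathcal A$, and let $\Pi$ be the orthogonal projection onto $\mathcal A$, applied to each channel.

The *batch bank* $\mathcal B_r$ divides the window into at most $r$ consecutive batches of length at most $m=\lceil W/r\rceil$ and averages each batch. If $W\le r$, then $\mathcal B_r=\mathbb R^W$. Otherwise $m\le2W/r$.

**Lemma 1.** *For the batch bank, the following hold.*

*(i) $\|u-\Pi u\|\le\frac m2\|(I-Z)u\|$ for every array $u$.*

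*(ii) If $g\perp V$, then $\hat g=(1-z)\hat h$ for an array $h$ with $\|h\|\le\frac m2\|g\|$.*

**Proof.** On a batch of length $m'\le m$, the nonzero singular values of the difference operator are at least $2\sin(\pi/2m')\ge2/m$. This gives (i). In (ii), the partial sums $h$ of $g$ vanish at the end of each batch, and the same bound applies to the adjoint operator. ∎

## 3. Detectability analysis

### 3.1. Guaranteed detectability

Consider an IF with direction $\xi$ and magnitude $f$, whose active and inactive durations are at least $W$. It is *guaranteed detectable* [1] if both its appearance and its disappearance are detected whenever the fault-free statistic lies in the acceptance region. By [1, Theorem 1], this holds exactly when
$$\|\operatorname{Cov}(Y_k)^{-1/2}\xi f\|>2\delta .$$
The proof given there uses only that a constant bias in the window shifts $Y_k$ by the same bias. It therefore applies to every bank.

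Let $b$ be the array with all rows equal to $\xi^T$. By the Gauss–Markov theorem,
$$\beta(\mathcal A)\triangleq\frac12\max_{0\ne u\in V}\frac{\langle b,u\rangle^2}{\|u\|_\Gamma^2}=\frac12\xi^T\operatorname{Cov}(Y_k)^{-1}\xi .\tag{2}$$
Thus the threshold magnitude is $\delta\sqrt{2/\beta(\mathcal A)}$. Define
$$\beta_r=\sup_{\dim\mathcal A\le r}\beta(\mathcal A),\qquad \beta_\infty=\beta(\mathbb R^W)=\tfrac12\|b\|^2_{\Gamma^{-1}} .$$
Then $\beta_1$ is the optimal value of [1, Problem 1] with known covariances.

**Remark 1.** The quantity $\beta(\mathcal A)f^2$ is the Kullback–Leibler divergence between the faulty and fault-free laws of the $r$ averages. Likewise, $\beta_\infty f^2$ is that of the whole window. Hence $\beta(\mathcal A)/\beta_\infty$ is the fraction of information retained, and nonlinear processing of the averages cannot increase it.

### 3.2. A dual description of the loss

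For a nonzero array $g$, let
$$c(g)=\frac{|\langle b,\Gamma^{-1}g\rangle|}{\|b\|_{\Gamma^{-1}}\|g\|_{\Gamma^{-1}}}.$$

**Lemma 2.** *If $\mathcal A\ne\mathbb R^W$, then $1-\beta(\mathcal A)/\beta_\infty=\max_{0\ne g\perp V}c(g)^2$. In particular, $\max c(g)=\operatorname{sech}t$ corresponds to $\sqrt{\beta_\infty/\beta(\mathcal A)}=\coth t$.*

**Proof.** By (2), $2\beta(\mathcal A)$ is the squared length of the projection of $\Gamma^{-1/2}b$ onto $\Gamma^{1/2}V$. The orthogonal complement of this space is $\Gamma^{-1/2}V^\perp$. ∎

## 4. Determination of the number of weight vectors

### 4.1. Problem formulation and main results

**Problem 1.** Determine
$$\rho(r,\kappa)=\sup\sqrt{\beta_\infty/\beta_r},\qquad \bar\rho(r,\kappa)=\sup\sqrt{\beta_\infty/\beta(\mathcal B_r)},$$
where the suprema run over $p$, $W$, $\xi\neq0$ and all processes satisfying Assumption 1.

Clearly $1\le\rho\le\bar\rho$. In $\rho$, the bank may depend on the process and on the fault direction.

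**Theorem 1.** *For all $r\ge1$ and $\kappa>1$,*
$$\frac{\sqrt{\kappa-1}}{5(\log_2r+7)}\le\rho(r,\kappa)\le\bar\rho(r,\kappa)\le1+\frac{6\sqrt\kappa}{\ln(1+r/2)} .$$
*Hence both quantities are within absolute constant factors of $1+\sqrt\kappa/\ln2r$.*

**Proof.** *Upper bound.* Assume $W>r$ and $I\preceq F\preceq\kappa I$, and let $x=\Gamma^{-1}b$. Define
$$P(z)=\frac1\ell\sum_{j=0}^{W-1}\frac{z^j}{j+m},\qquad \ell=\sum_{j=0}^{W-1}\frac1{j+m}\ge\ln(1+r/2).$$
Take $u=\Pi P(Z)x\in V$. Both $\Pi$ and $P(Z)$ preserve column sums, so $\langle b,u\rangle=\|x\|_\Gamma^2$. By (2), it suffices to bound $\|u\|_\Gamma/\|x\|_\Gamma$.

Shift invariance gives $\|P(U)x\|_\Gamma\le\|x\|_\Gamma$. Let $\tau$ be the part of $P(U)x$ outside the window. Then $P(Z)x=P(U)x-\tau+U^{-W}\tau$, and in each channel
$$|\tau_{W+i}|\le\frac1\ell\sum_{j\ge0}\frac{|x_{W-1-j}|}{i+j+1}.$$
Hilbert's inequality gives $\|\tau\|\le\pi\|x\|/\ell$.

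The coefficients of $P$ decrease, so $\|(I-Z)P(Z)\|\le2/(\ell m)$. By Lemma 1(i), $\|u-P(Z)x\|\le\|x\|/\ell$. Therefore
$$\|u\|_\Gamma\le\big(1+(\sqrt2\pi+1)\sqrt\kappa/\ell\big)\|x\|_\Gamma ,$$
and $\sqrt2\pi+1<6$.

*Lower bound.* Let $J=\lceil\log_2r\rceil+1$, $W=2^J$, $d_j=W/2^j$ and $A_j=(I+U^{d_j})/\sqrt2$. Use channels $u^0,\dots,u^J$, $v^1,\dots,v^J$ and $w^0,\dots,w^{W-1}$. Put
$$\alpha_j=\|u^{j-1}-A_ju^j\|,\qquad \zeta_j=\|v^j-U^{W-d_j}u^j\|,$$
$$\chi^2=\sum_l\|w^l-W^{-1/2}U^lu^J\|^2,\qquad \mathcal E_0=\sum_{j=1}^J(\alpha_j^2+\zeta_j^2)+\chi^2 .$$
From $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$ we get $\mathcal E_0\le8\|\cdot\|^2$. Hence the form $\|\cdot\|^2+\frac{\kappa-1}8\mathcal E_0$ defines a process satisfying Assumption 1. Let the fault act on channel $u^0$ alone.

Let $y_j$ be the normalized indicator of $[0,d_j)$, so that $y_{j-1}=A_jy_j$ and $y_J=e_0$. The array
$$u^j=y_j,\qquad v^j=U^{W-d_j}y_j,\qquad w^l=W^{-1/2}e_l$$
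has $\mathcal E_0=0$ and squared norm $2J+2$. Therefore $2\beta_\infty\ge W/(2J+2)$.

Now take any array in $V$, where $\dim\mathcal A\le r$, and put $t_j=\langle u^j,y_j\rangle$. Since $v^j$ vanishes outside the window, the part of $u^j$ on $[d_j,W)$ has norm at most $\zeta_j$. The identity $A_j^*y_{j-1}=y_j+\frac12(U^{d_j}+U^{-d_j})y_j$ then gives
$$|t_{j-1}-t_j|\le\alpha_j+\zeta_j/2 .$$
The square matrix with columns $w^l$ is within Frobenius distance $\chi+\zeta_J$ of $t_JW^{-1/2}I$. Its rank is at most $r\le W/2$, so $|t_J|\le2(\chi+\zeta_J)$.

Summing these inequalities and applying Cauchy–Schwarz gives $t_0^2\le(5J/4+10)\mathcal E_0$. Thus $2\beta_r\le10W(J+8)/(\kappa-1)$, and
$$\frac{\beta_\infty}{\beta_r}\ge\frac{\kappa-1}{20(J+1)(J+8)}\ge\frac{\kappa-1}{25(\log_2r+7)^2}.\qquad∎$$

**Remark 2.** For $r=1$, the example has $p=5$ and $W=2$. Thus the OWMA-TCC can require faults larger than necessary by a factor of order $\sqrt\kappa$. The guarantee improves with $r$ only because of stationarity. Indeed, for $W>r$, take a unit array $g$ orthogonal to the batch space $V$, and put $b_0=b/\|b\|$. The covariance $I+\gamma(b_0g^T+gb_0^T)$, which need not be stationary, has $c(g)=\gamma$ and attains the Kantorovich bound.

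The next theorem identifies the exact law.

**Theorem 2.** *For each $\kappa_0>1$ there is a constant $C$ such that, for all $\kappa\ge\kappa_0$ and $r\ge3$,*
$$\rho(r,\kappa)\ge\coth\Big(s\big[\ln r+C(\ln\kappa+\sqrt{\ln r})\big]\Big).\tag{3}$$
*For all $\kappa>1$ and $r\ge3$ such that the following bracket is positive,*
$$\bar\rho(r,\kappa)\le\coth\Big(s\big[\ln r-4\ln\ln r-3\ln\kappa-10\big]\Big).\tag{4}$$

The two inequalities are proven in the next two subsections.

### 4.2. Sufficiency of the batch bank

In this subsection, $F$ is scaled so that $\|F-I\|\le\gamma$. We first construct one Lyapunov matrix for all such processes.

**Lemma 3.** *Let $G$ be analytic and zero-free on the closed unit disc, real on the real axis, and such that $|\arg G|\le\alpha<\pi s$. Put $q=\operatorname{Re}G$, $Q=T(q)$ and $\sigma=1-\gamma/\cos\alpha$. Then*
$$\|(\Gamma-I)u\|_Q\le(1-\sigma)\|u\|_Q\quad\text{for every array }u .$$

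**Proof.** The matrix $A=T(G)$ is lower triangular, so $A^{-1}=T(1/G)$. Also $Q=(A+A^T)/2$. For an array $w$, let $y=A^{-1}w$. Then
$$\|y\|_Q^2=\langle y,w\rangle\le\|y\|_Q\|w\|_{Q^{-1}} .$$
Consequently,
$$\|w\|_{Q^{-1}}^2\ge\langle A^{-1}w,w\rangle=\int\operatorname{Re}(1/G)|\hat w|^2\ge\cos^2\alpha\int|\hat w|^2/q .$$
By (1) and the Cauchy–Schwarz inequality,
$$|\langle(\Gamma-I)u,w\rangle|\le\gamma\|u\|_Q\Big(\int|\hat w|^2/q\Big)^{1/2}\le\frac\gamma{\cos\alpha}\|u\|_Q\|w\|_{Q^{-1}} .$$
Taking the supremum over $w$ completes the proof. ∎

**Proposition 1.** *Inequality (4) holds.*

**Proof.** We may assume $W>r$.

*Step 1: choice of $G$.* Set
$$\varepsilon=\frac1{\ln r},\qquad \theta=2s(1-\varepsilon),\qquad \sigma=1-\frac{\gamma}{\cos(\pi\theta/2)},\qquad \zeta=\frac{\sigma^2}{36},$$
$$\nu_1=\frac1{W\zeta(1-\theta)},\qquad \nu_2=\frac{\sqrt\zeta}m,\qquad \Lambda=(\nu_2/\nu_1)^\theta .$$
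We have $1-\theta\ge\varepsilon$ and $\sigma\ge\cos(\pi\theta/2)-\cos\pi s\ge2s^2\varepsilon$. Hence
$$\nu_2/\nu_1\ge s^6\varepsilon^4r/54\ge r/(3456\,\kappa^3\ln^4r).$$
Since the bracket in (4) is positive, $\nu_2>\nu_1$ and
$$\tfrac12\ln\Lambda\ge s\big[\ln r-4\ln\ln r-3\ln\kappa-10\big].\tag{5}$$

Take the fractional lead filter
$$G=G_0^\theta,\qquad G_0(z)=\frac{1+z+(1-z)/\nu_1}{1+z+(1-z)/\nu_2}.$$
The map $G_0$ sends the unit disc onto the disc with diameter $[1,\nu_2/\nu_1]$. Thus Lemma 3 applies with $\alpha=\pi\theta/2$.

Concavity of $\ln\cos$ gives $q\ge(\operatorname{Re}G_0)^\theta$. With $\tau=\tan(\omega/2)$, we have
$$\operatorname{Re}G_0=\frac{1+\tau^2/(\nu_1\nu_2)}{1+\tau^2/\nu_2^2}.$$
Together with $q\le|G|$, this yields
$$1\le q\le\Lambda,\qquad q\le(1+\tau^2/\nu_1^2)^{\theta/2},\qquad \Lambda/q\le1+\nu_2^2/\tau^2 .\tag{6}$$

*Step 2: approximate eigenvectors of $Q$.* Use $|\hat b|^2\le\|b\|^2/(W\sin^2(\omega/2))$ and substitute $y=\tau/\nu_1$. Then
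$$\frac{\langle(Q-I)b,b\rangle}{\|b\|^2}\le\frac{2}{\pi W\nu_1}\int_0^\infty\frac{(1+y^2)^{\theta/2}-1}{y^2}\,dy\le\frac2{\pi W\nu_1}\Big(\frac12+\frac1{1-\theta}\Big)\le\zeta .$$
Here the numerator was bounded by $\min(y^2/2,y^\theta)$. Expanding the square and using $Q^{-1}\preceq I$, we obtain
$$\|Qb-b\|_{Q^{-1}}^2\le\zeta\|b\|^2 .\tag{7}$$

Let $g\perp V$. Since $\tau^2\ge|1-z|^2/4$, Lemma 1(ii) and (6) give
$$\Lambda\int|\hat g|^2/q\le(1+\nu_2^2m^2)\|g\|^2=(1+\zeta)\|g\|^2 .$$
By Cauchy–Schwarz, $Q^{-1}\preceq T(1/q)$. Expanding the square and using $Q\preceq\Lambda I$, we obtain
$$\|Qg-\Lambda g\|^2_{Q^{-1}}\le\zeta\Lambda\|g\|^2 .\tag{8}$$

*Step 3: the correlation bound.* Put
$$y=b+g,\qquad \tilde y=b+\Lambda g,\qquad u=\Gamma^{-1}y,\qquad d=\|Qy-\tilde y\|_{Q^{-1}} .$$
Since $b\in V$, we have $N^2\triangleq\langle y,\tilde y\rangle=\|b\|^2+\Lambda\|g\|^2$. By (7) and (8), $d\le\sqrt{2\zeta}N\le N$.

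Now $N^2\le\|y\|_Q^2+d\|y\|_Q$, so $N\le2\|y\|_Q$. Lemma 3 gives $\|y\|_Q\le2\|u\|_Q$. Thus $d\le4\sqrt{2\zeta}\|u\|_Q\le\sigma\|u\|_Q$. Using Lemma 3 again,
$$\langle\tilde y,\Gamma^{-1}y\rangle\ge\langle Q\Gamma u,u\rangle-d\|u\|_Q\ge\sigma\|u\|_Q^2-d\|u\|_Q\ge0 .$$

Replace $g$ by $tg$. For every real $t$,
$$\|b\|^2_{\Gamma^{-1}}+t(1+\Lambda)\langle b,\Gamma^{-1}g\rangle+t^2\Lambda\|g\|^2_{\Gamma^{-1}}\ge0 .$$
The discriminant is nonpositive, so
$$c(g)\le\frac{2\sqrt\Lambda}{1+\Lambda}=\operatorname{sech}\big(\tfrac12\ln\Lambda\big).$$
Lemma 2 and (5) complete the proof. ∎

### 4.3. Construction of an extremal process

The example has two main channels. A Hankel matrix couples one end of the window in the first channel to the opposite end in the second. This places enough weight on a single sample, and auxiliary channels then spread that weight over an array of high rank. We begin with the Hankel matrix.

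For $1/2\le\lambda<1$, let $h_j$, $j\in\mathbb Z$, be the Fourier coefficients of the unimodular function
$$\phi(z)=(1-\lambda\bar z)^{1/2}(1-\lambda z)^{-1/2},$$
and let $H=(h_{i+j})_{i,j\ge0}$.

**Lemma 4.** *(i) The sequence $(h_j)_{j\ge0}$ is positive and decreasing. If $n(1-\lambda)\ge1$, then $\sum_{j\ge n}h_j\le e^{-n(1-\lambda)}$.*

*(ii) We have $0\preceq H\preceq I$. Let $0<s_1<1/2$, and put*
$$\gamma_1=\cos\pi s_1,\qquad M=\frac{\cos(\pi s_1/2)}{\sqrt{1-\lambda}},\qquad x=\sum_{l\ge0}(\gamma_1H)^l\mathbf 1 .$$
*There are numbers $L$ and $D$ with*
$$1\le L\le\pi+\ln\frac1{1-\lambda},\qquad \frac1{\pi s_1}\le D\le\frac1{s_1},$$
*such that, for $t=s_1L$,*
$$[(I-\gamma_1H)^{-1}]_{00}\le D\coth t,\qquad x_0\ge\frac{DM}{\sinh t},\qquad \sum_{j\ge0}(x_j-1)\le DM^2\coth t .\tag{9}$$

**Proof.** (i) Insert
$$(1-\lambda z)^{-1/2}=\frac1\pi\int_0^\lambda\frac{dy}{(1-yz)\sqrt{y(\lambda-y)}}$$
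into $\phi$. For $j\ge0$, this gives
$$h_j=\frac1\pi\int_0^\lambda y^j\sqrt{\frac{1-\lambda y}{y(\lambda-y)}}\,dy .$$
Positivity and monotonicity follow. Since $1-\lambda y\le2(1-y)$, the tail sum is at most
$$\sqrt{\frac2{1-\lambda}}\;\lambda^n4^{-n}\binom{2n}n\le\lambda^n\sqrt{\frac2{\pi n(1-\lambda)}}\le e^{-n(1-\lambda)} .$$

(ii) Let $K,K'$ be the complete elliptic integrals of modulus $\lambda$, and put
$$\eta=\frac{\pi K'}{2K},\qquad L=\frac{\pi K}{K'},\qquad D=\frac\pi{K'\sin\pi s_1}.$$
We have $\pi/2\le K'\le\pi/(2\lambda)\le\pi$, and $\pi/2\le K\le\pi/2-\frac12\ln(1-\lambda^2)$ by [13, (19.9.1)]. These give the stated ranges of $L$ and $D$.

*Diagonalization.* We use the classical mapping properties of the elliptic sine [14, Ch. VI]. The function $\operatorname{sn}^2$ maps the rectangle $(0,K)\times(0,K')$ conformally onto the upper half-plane, and has modulus $1/\lambda$ on the horizontal midline. By reflection,
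$$z=\lambda\operatorname{sn}^2(K\vartheta/\pi),$$
regarded as a function of $\cos\vartheta$, maps the ellipse $\{\cos\vartheta:|\operatorname{Im}\vartheta|<\eta\}$ conformally onto the unit disc. The points $z=0$ and $z=1$ correspond to $\vartheta=0$ and $\vartheta=\pi+i\eta$.

The differential equation of $\operatorname{sn}$ gives
$$(dz/d\vartheta)^2=(2K/\pi)^2z(\lambda-z)(1-\lambda z).$$
Therefore $\Psi(z)=\big(\pi/(2K(1-\lambda z))\big)^{1/2}$ satisfies $|\Psi|^2|dz|=|d\vartheta|$ on the unit circle. Also $\phi=\Psi/\bar\Psi$.

Define
$$\psi_l=\Big(\frac{2-\delta_{l0}}{\cosh2l\eta}\Big)^{1/2}\Psi\cos l\vartheta,\qquad l\ge0 ,$$
and identify these analytic functions with their real Taylor coefficients. For real sequences, $\langle Hu,v\rangle=\int\phi\,\overline{\hat u\hat v}$. Changing variables to $\vartheta$, whose imaginary part is $\eta$ on the circle, yields
$$\langle\psi_l,\psi_{l'}\rangle=\delta_{ll'},\qquad \langle H\psi_l,\psi_{l'}\rangle=\delta_{ll'}\operatorname{sech}2l\eta .$$
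The system is complete, because $\Psi^{\pm1}$ are bounded and polynomials in $\cos\vartheta$ are dense in the disc algebra by Mergelyan's theorem. Hence $0\preceq H\preceq I$.

*Eigenfunction expansions.* Put $d_l=1/(\cosh2l\eta-\gamma_1)$ for $l\in\mathbb Z$. Expanding in the basis $\psi_l$ gives
$$[(I-\gamma_1H)^{-1}]_{00}=\Psi(0)^2\sum_{l\in\mathbb Z}d_l,$$
$$x_0=\Psi(0)\Psi(1)\sum_{l\in\mathbb Z}(-1)^ld_l\cosh l\eta ,$$
$$\sum_j(x_j-1)=\Psi(1)^2\sum_{l\in\mathbb Z}\frac{\gamma_1\cosh^2l\eta}{\cosh2l\eta}\,d_l\le\cos^2\frac{\pi s_1}2\,\Psi(1)^2\sum_{l\in\mathbb Z}d_l .$$
The last two identities are obtained by letting $z\uparrow1$ in generating functions. This is valid because the matrix entries are nonnegative, the $\psi_l$ are uniformly bounded, and $d_l\cosh l\eta$ decays exponentially.

*Poisson summation.* Write $a=\pi s_1$. For $|\operatorname{Im}y|<1$, we use the Fourier integral [15, 3.983]
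$$\int_{-\infty}^\infty\frac{e^{iyv}\,dv}{\cosh v-\cos a}=\frac{2\pi}{\sin a}\Phi(y),\qquad \Phi(y)=\frac{\sinh(\pi-a)y}{\sinh\pi y}.$$
Poisson summation gives, for $|\operatorname{Im}\vartheta|<2\eta$,
$$\Psi(0)^2\sum_ld_le^{il\vartheta}=D\sum_{j\in\mathbb Z}\Phi\Big(\frac{\vartheta+2\pi j}{2\eta}\Big).$$
For real $y$, we have $\Phi(y)\le e^{-a|y|}$ and
$$\operatorname{Re}\Phi(y+i/2)=\cos\frac a2\cdot\frac{\cosh(\pi-a)y}{\cosh\pi y}\ge\cos\frac a2\cdot e^{-a|y|}.$$
At $\vartheta=0$, the sum over $j$ is therefore at most $\sum_je^{-2|j|t}=\coth t$. At $\vartheta=\pi+i\eta$, it is at least
$$\cos\frac a2\sum_je^{-|2j+1|t}=\frac{\cos(a/2)}{\sinh t}.$$
Since $\Psi(1)=\Psi(0)/\sqrt{1-\lambda}$, (9) follows. ∎

**Proposition 2.** *Inequality (3) holds.*

**Proof.** All constants in this proof depend only on $\kappa_0$. Set
$$B=C_0(\ln\kappa+\sqrt{\ln r}),\qquad n=2\lceil re^{2B}\rceil,\qquad W=2n,\qquad \lambda=1-\frac{2B}n,\qquad \epsilon^2=\frac1B .$$
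Let $\kappa_1=\kappa/(1+C_1/B)$, $s_1=s(\kappa_1)$ and $\gamma_1=\cos\pi s_1$. The constant $C_1$ is chosen in Step 1. Then $C_0$ is taken so large that $\kappa_1\ge(1+\kappa_0)/2$ and $e^B\ge256\kappa^2B$. Concavity of $\arctan$ gives $s\le s_1\le s(1+C_1/B)$.

Lemma 4(i), applied at $n/2$, gives
$$\sum_{j\ge n}h_j\le e^{-B},\qquad h_n\le2e^{-B}/n .\tag{10}$$

*Step 1: the process.* Put $\tilde h_j=h_j$ for $j<n$ and $\tilde h_j=0$ otherwise. On channels $u,v,w^1,\dots,w^n$, define the shift-invariant form
$$\mathcal E=\|u\|^2+\|v\|^2-2\gamma_1\sum_{i,j}\tilde h_{i-j+W-1}u_iv_j+\sum_{l=1}^n\|w^l-\epsilon n^{-1/2}U^lu\|^2 .$$
Let $\gamma'=\gamma_1(1+e^{-B})$, which is less than one. By (10), the first three terms lie between $(1\mp\gamma')(\|u\|^2+\|v\|^2)$. Moreover,
$$(1-\gamma')\Big(\|w\|^2-\frac{\|y\|^2}{\gamma'}\Big)\le\|w-y\|^2\le(1+\gamma')\Big(\|w\|^2+\frac{\|y\|^2}{\gamma'}\Big).$$
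Hence $\mathcal E$ lies between $(1\mp\gamma')(1\mp\epsilon^2/\gamma')\|\cdot\|^2$.

Since $\gamma_1$ is bounded away from zero and $\kappa e^{-B}\le1/B$, the ratio of these bounds is at most $\kappa_1(1+C_1/B)=\kappa$ for a suitable $C_1$. Thus Assumption 1 holds, and $\Gamma\succeq I/\kappa$. Let the fault add one to channels $u$ and $v$.

*Step 2: the optimal weights.* Restrict to the window, reverse the order of the entries of $v$, and put $\bar w^l=w^l-\epsilon n^{-1/2}S^lu$. Then
$$\mathcal E=\|u\|^2+\langle Eu,u\rangle+\|v\|^2-2\gamma_1\langle\tilde Hu,v\rangle+\|\bar w\|^2 .\tag{11}$$
Here $\tilde H=(\tilde h_{i+j})$ is supported on indices below $n$, and $0\le\tilde H\le H$ entrywise. The diagonal matrix $E$ accounts for the parts of $U^lu$ outside the window. Its diagonal is nondecreasing and vanishes on indices below $n$.

Consequently, $\Gamma^{-1}b$ has $\bar w=0$ and
$$u_j=v_j=\tilde x_j\quad(j<n),\qquad u_j=\frac1{1+E_{jj}},\quad v_j=1\quad(j\ge n),$$
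where $\tilde x=\sum_{l\ge0}(\gamma_1\tilde H)^l\mathbf 1$. From now on, $u$ denotes this channel of $\Gamma^{-1}b$. It is positive and nonincreasing, because $\tilde x=\mathbf 1+\gamma_1\tilde H\tilde x$ and $\tilde h_j$ is nonincreasing for $j\ge0$.

We have $\tilde x\le x$, $W\le8BM^2$ and $1\le\pi s_1D$. By (9),
$$\|b\|^2_{\Gamma^{-1}}\le2\big(W+DM^2\coth t\big)\le2DM^2(\coth t+8\pi s_1B).\tag{12}$$

By (9) and (10), every entry of $(H-\tilde H)x$ is at most
$$e^{-B}+h_nDM^2\coth t\le3e^{-B}/s_1^2\le12\kappa e^{-B},$$
where we used $M^2\le n/(2B)$ and $\coth t\le2/s_1$. Hence $x\le(1+12\kappa e^{-B})\mathbf 1+\gamma_1\tilde Hx$. Iterating gives
$$u_0=\tilde x_0\ge\frac{DM}{(1+12\kappa e^{-B})\sinh t}.\tag{13}$$

*Step 3: a dual array.* Let $g_0$ equal $n^{-1/2}(e_l-e_{l-1})$ in channel $w^l$ and zero in the two main channels. In the coordinates of (11), the functional $\langle g_0,\cdot\rangle$ is $\epsilon$ times the zeroth entry of the first channel, plus $\langle g_0,\bar w\rangle$. Therefore
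$$\langle g_0,\Gamma^{-1}b\rangle=\epsilon u_0,\qquad \|g_0\|^2_{\Gamma^{-1}}=2+\epsilon^2[(I-\gamma_1^2\tilde H^2)^{-1}]_{00}.$$
By entrywise comparison and $H\succeq0$, the last matrix entry is at most
$$\tfrac12\big[(I-\gamma_1H)^{-1}+(I+\gamma_1H)^{-1}\big]_{00}\le\tfrac12(D\coth t+1).$$
Thus $\|g_0\|^2_{\Gamma^{-1}}\le\frac12\epsilon^2D(\coth t+5\pi s_1B)$. Together with (12) and (13), this gives
$$c(g_0)\ge\frac{1-12\kappa e^{-B}}{\cosh t+8\pi s_1B\sinh t}\ge\frac{1-12\kappa e^{-B}}{\cosh(t+8\pi s_1B)}.\tag{14}$$

*Step 4: an arbitrary bank.* Let $\dim\mathcal A\le r$, and put $g=g_0-\Pi g_0$, so that $g\perp V$. Since $\|\Pi g_0\|^2\le4r/n\le2e^{-2B}$ and $\|g_0\|^2_{\Gamma^{-1}}\ge2$,
$$\|g\|_{\Gamma^{-1}}\le(1+\sqrt\kappa\,e^{-B})\|g_0\|_{\Gamma^{-1}} .$$
Summation by parts gives
$$\langle\Pi g_0,\Gamma^{-1}b\rangle=\frac\epsilon n\Big[\langle\Pi e_n,S^nu\rangle-\langle\Pi e_0,Su\rangle+\sum_{l=1}^{n-1}\langle\Pi e_l,S^l(I-S)u\rangle\Big].$$
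Each of the first two terms has modulus at most $\sqrt Wu_0$.

The sum equals $\operatorname{tr}(\Pi Y)$, where $Y$ has $l$th column $S^l(I-S)u$ for $1\le l<n$ and zero columns otherwise. This matrix is a section of a convolution operator, so monotonicity of $u$ gives
$$\|Y\|\le\|(I-S)u\|_1\le2u_0 .$$
The sum therefore has modulus at most $2ru_0$. Altogether, $|\langle\Pi g_0,\Gamma^{-1}b\rangle|\le3e^{-B}\epsilon u_0$.

Combining these estimates with (14),
$$c(g)\ge\frac{1-16\kappa e^{-B}}{\cosh(t+8\pi s_1B)}\ge\operatorname{sech}\big(s_1(L+8\pi B+1)\big).$$
The last step uses $16\kappa e^{-B}\le s_1^2/4$ and $\cosh(y+s_1)\ge(1+s_1^2/2)\cosh y$ for $y\ge0$.

Finally, $L\le\ln r+2B+5$, $s_1\le s(1+C_1/B)$ and $\ln r\le B^2$. Hence the argument of $\operatorname{sech}$ is at most $s(\ln r+CB)$. The bank was arbitrary, so Lemma 2 proves (3). ∎

Propositions 1 and 2 establish Theorem 2.

**Remark 3.** The autocovariances of both examples decay at least exponentially, so they fit the model of [1]. Their dimension and window length exceed $r$. This is unavoidable, because $\beta_r=\beta_\infty$ whenever $r\ge\min(p,W)$.

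### 4.4. Consequences in special cases

**Corollary 1.** *For fixed $\kappa>1$, as $r\to\infty$,*
$$\rho(r,\kappa)-1=r^{-\frac4\pi\arctan\kappa^{-1/2}+o(1)},$$
*and the same holds for $\bar\rho$.*

**Proof.** Apply Theorem 2 and $\coth y-1\sim2e^{-2y}$ as $y\to\infty$. ∎

For example, the rate is $r^{-2/3+o(1)}$ when $\kappa=3$.

**Corollary 2.** *Fix $\kappa_0>1$ and $\varrho_0>1$. For $\kappa\ge\kappa_0$ and $1<\varrho\le\varrho_0$, let $r^*$ be the least $r$ with $\rho(r,\kappa)\le\varrho$. Put $N=\operatorname{arcoth}(\varrho)/s(\kappa)$. As $N\to\infty$,*
$$\ln r^*=N+O(\sqrt N).$$

**Proof.** Since $N$ is at least a constant multiple of $\sqrt\kappa$, we have $\ln\kappa=O(\ln N)$. By (4), $\ln r=N+O(\ln N)$ suffices. By (3) and the monotonicity of $\rho$ in $r$, $\ln r^*\ge N-O(\sqrt N)$. ∎

Retaining half of the information corresponds to $\varrho=\sqrt2$. In this case, as $\kappa\to\infty$,
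$$\ln r^*\sim\frac\pi2\ln(1+\sqrt2)\sqrt\kappa\approx1.38\sqrt\kappa .$$

The upper bounds also apply to the original design problem.

**Corollary 3.** *Suppose Assumption 1 holds and the covariances are known. If the single weight vector in [1, Problem 1] is required to be constant on each batch of $\mathcal B_r$, the optimal value is at least $\beta_1/\bar\rho(r,\kappa)^2$.*

**Proof.** By (2), $2\beta_1$ is attained at an array $av^T$ of rank one. The scalar process $v^TX_k$ satisfies Assumption 1. Apply the definition of $\bar\rho$ to this process, with $p=1$. ∎

Thus, for a given $\kappa$ and relative accuracy, that problem reduces to a number of unknowns independent of $W$ and $p$.

## 5. Conclusion and future perspective

The improvement of the OWMA-TCC through additional weight vectors has been quantified for stationary Gaussian processes with known parameters and spectral condition number at most $\kappa$. In the worst case, one weight vector loses a factor of order $\sqrt\kappa$ in detectable fault magnitude, and $r$ weight vectors recover at most a factor of order $\ln2r$. When $\kappa$ is bounded away from one and $\ln\kappa=o(\ln r)$, the loss follows a hyperbolic cotangent law. Batch averages achieve this law, and no tuned bank improves its exponent.

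These are worst-case statements, and optimized weights may do much better for a particular process. The lower-order terms in Theorem 2 do not match, and its upper bound applies only to large $r$; Theorem 1 covers all $r$ up to constants. Open questions include the sharp lower-order term, the loss for a fixed dimension $p>r$, and the effect of estimating the covariances from training data.
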